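# The Minimax Number of Density Evaluations in the Set-up of Multivariate Transformed Density Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to absolute constants and in every dimension $d$, how many evaluations of a density and its tangent plane are needed in the worst case to build a hat function with rejection constant $\alpha$. Let $n=d+1$ and let $f$ be an unnormalized density that is $T$-concave for $T(y)=-y^{-1/n}$; every log-concave density qualifies. Starting from a crude hat and squeeze whose integrals have ratio at most $n^n$, the best deterministic set-up uses of order $n(1-\alpha^{-1/n})^{-d/2}$ evaluations. Starting from a hat with rejection constant at most $n^{n/2}$, the best randomized set-up reaches $\alpha\le n^{n/2}$ after an expected number of order $\sqrt n\,\alpha^{1/n}(1-\alpha^{-2/n})^{-d/2}$. Choosing the points with full knowledge of $f$ does not lower this order. The lower bounds, in which the start is charged as $2d$ evaluations, hold already for log-concave densities and for hats of any shape. Only evaluations are counted, not arithmetic.

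**AMS Subject Classification:** 65C10, 68Q25, 52A27.

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Rejection method, T-concave distributions, ratio of uniforms, universal method, lower bounds

## 1. Introduction

A universal rejection algorithm pays first for a set-up that constructs a hat function, and then for rejected points whenever a variate is generated. The expected number of iterations per variate is the rejection constant $\alpha$. Hörmann [10] showed that on the line a few evaluations give a uniformly bounded $\alpha$ if $-1/\sqrt f$ is concave and the mode is known, and he found the best position of the tangents. More tangents give a better hat [5], and the method has been extended to random vectors ([13], [11]). In this paper we ask what a prescribed rejection constant costs in dimension $d$ when the points of contact are chosen as well as possible.

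For $d=1$ it is known that $N$ points give $\alpha-1$ of order $N^{-2}$ (see [11], and [19] for the related sandwich algorithm). Minimax results for other models are given in [1] and [3]. For $d>1$ the closest work concerns the approximation of convex bodies by polytopes. For a fixed smooth body there are asymptotic formulas as $N\to\infty$ [8], and for circumscribed polytopes their constant is known accurately [9]. Bounds for finite $N$ such as those in [6] fix the error up to a constant factor, which leaves a factor exponential in $d$ open in $N$. The ball is the worst body for inscribed polytopes [17], but the corresponding statement for circumscribed polytopes is false (see [7], Section 7.2). All these results assume that the body is known. For a body in $\mathbb R^n$ given by a black box, a deterministic volume estimate within the factor $(1+\xi)^n$ needs about $(1+c/\xi)^{n/2}$ calls by [2], and $2^{O(n)}(1+1/\xi)^n$ calls suffice by [4].

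We give an answer that is uniform in the dimension and the accuracy, with only an absolute constant factor left open in the number of evaluations. Put $n=d+1$ and

$$\Phi(\alpha)=n\,(1-\alpha^{-1/n})^{-d/2},\qquad \Psi(\alpha)=\sqrt n\,\alpha^{1/n}\,(1-\alpha^{-2/n})^{-d/2}.$$

Table 1 gives the order of $N+2d$, where $N$ is the minimax number of evaluations of the density and a tangent plane. The entries hold for densities with $-f^{-1/n}$ concave. They also hold for log-concave densities, and hence for every class in between.

Table 1

| set-up | crude start assumed | general $\alpha$ | $1<\alpha\le 2$ |
|---|---|---|---|
| deterministic | hat-to-squeeze ratio $\le n^n$ | $\Phi(\alpha)$ | $n\,(n/\log\alpha)^{d/2}$ |
| randomized (expected number, $\alpha\le n^{n/2}$) | rejection constant $\le n^{n/2}$ | $\Psi(\alpha)$ | $\sqrt n\,(n/(2\log\alpha))^{d/2}$ |

Since $\Psi(\alpha)=\alpha^{1/n}n^{-1/2}\,\Phi(\alpha^2)$, in high dimension a random choice of the points of contact essentially takes the square root of the rejection constant. Points chosen with complete knowledge of $f$ do no better in the worst case. The deterministic set-up, in return for its higher cost, also delivers a squeeze that certifies the value of $\alpha$.

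Section 2 fixes the model and translates it into convex geometry. Section 3 contains the volume estimates. In Section 4 we give the two set-up algorithms, and in Section 5 the matching lower bounds.

## 2. Transformed density rejection in dimension $d$

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $A\asymp A'$ means $cA\le A'\le CA$. We write $|\cdot|$ for the volume of a set and for the Euclidean norm of a vector. $B$ is the unit ball of $\mathbb R^n$.

A *density* is an upper semicontinuous function $f:\mathbb R^d\to[0,\infty)$ with $0<\int f<\infty$. Its integral is not known. Let $T(y)=-y^{-1/n}$, which for $d=1$ is the transformation of the universal algorithm in [10]. We call $f$ *T-concave* if $T(f)$ is concave. This class contains all densities that are concave under the logarithm or under one of the transformations $-y^{-r}$, $0<r\le 1/n$.

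An *evaluation* at $x$ returns $f(x)$ and one further item:

a) if $f(x)>0$ and there is an affine function $\ell\ge T(f)$ with equality at $x$, one such tangent $\ell$;

b) otherwise, a closed half-space that contains $\{f>0\}$ and does not have $x$ in its interior.

Some initial knowledge is necessary, since $f$ could be the indicator of a tiny ball anywhere in space. We assume that $T$-concave densities $s_0\le f\le h_0$ are given, and put

$$\rho_0=\int h_0\Big/\int s_0,\qquad \alpha_0=\int h_0\Big/\int f .$$

Our randomized algorithm uses only $h_0$. A *set-up* makes evaluations at adaptively chosen points and returns a hat $h$. The inequality $h\ge f$ must hold for every admissible $f$ and every outcome of the random choices, so that the resulting generator is exact.

We use the ratio of uniforms region of [23], as Leydold [14] did for $d=1$. Let $K_f$ be the closure of

$$\{(ux,u):\ x\in\mathbb R^d,\ 0<u\le f(x)^{1/n}\}\subset\mathbb R^n .$$

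Then $|K_f|=\frac1n\int f$. For $u>0$ the region is described by $u\,f(v/u)^{-1/n}\le1$, and the left side is convex in $(v,u)$ if $f$ is $T$-concave. So $K_f$ is a convex body with $0\in K_f\subset\{u\ge0\}$. Conversely, each such body equals $K_h$ for a $T$-concave $h$: let $h(x)^{-1/n}$ be its gauge function at $(x,1)$.

A $T$-concave squeeze $s$ and hat $h$ are therefore the same as convex bodies $Q=K_s\subset K=K_f\subset P=K_h$. The generator draws $(V,U)$ uniformly from $P$ until the point lies in $K$, and returns $V/U$. No evaluation is needed for points of $Q$. The rejection constant is $|P|/|K|=\int h/\int f$.

To *probe* a point $p=(ux,u)$ with $u>0$ means to evaluate at $x$ and then update both bodies.

- $Q$ is replaced by the convex hull of $Q$ and $f(x)^{1/n}(x,1)$.
- $P$ is intersected with a half-space $H\supset K$. For a tangent $\ell$ it is given by the linear inequality $-u\,\ell(v/u)\le1$. For a returned half-space $\langle a,\cdot\rangle\le b$ it is given by $\langle a,v\rangle\le bu$.

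In terms of functions this is the usual update: $T(h)$ is replaced by its minimum with the new tangent, and $T(s)$ by the concave interpolation of the new value.

If $p\in K$, the new $Q$ contains $p$. If $p\notin K$, then $p$ is not interior to $H$. Define

$$a_P(p)=\min_{H'\ni p}\frac{|P\cap H'|}{|P|},\qquad b_Q(p)=\log\frac{|\operatorname{conv}(Q\cup\{p\})|}{|Q|},$$

where $H'$ runs over closed half-spaces. Both functions are continuous, and a point with $a_P(p)>0$ has $u>0$. We have shown:

$$\text{a probe at } p \text{ lowers } \log|P| \text{ by at least } a_P(p) \text{ if } p\notin K, \text{ and raises } \log|Q| \text{ by at least } b_Q(p) \text{ if } p\in K. \tag{1}$$

## 3. Volume estimates

One parameter $z>0$ will describe all levels of accuracy. Put

$$\varepsilon(z)=e^{-2z/d},\qquad \gamma(z)=\sqrt{1-\varepsilon(z)},\qquad L(z)=-n\log\gamma(z),$$

$$w(z)=-L'(z)=\frac{n\,\varepsilon(z)}{d\,\gamma(z)^2},\qquad q(z)=\sqrt{\min(z,n)} .$$

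We omit the argument when it is $z$. The definitions give

$$\Phi(e^{2L(z)})=ne^z,\qquad \Psi(e^{L(z)})=\sqrt n\,e^z/\gamma . \tag{2}$$

Now let $z\ge1$. From $\gamma^2\asymp\min(z/d,1)$ and $w=n/(d(e^{2z/d}-1))$ we get

$$n\gamma^2\asymp q^2,\qquad w\asymp n\varepsilon/q^2,\qquad \varepsilon\le w\le n/2. \tag{3}$$

The function $\gamma^2$ is concave and vanishes at $0$. So for $0\le t\le z-1$ we have $\gamma(z-t)^2\ge\gamma^2(z-t)/z\ge\gamma^2/(1+t)$, and

$$w(z-t)\le(1+t)\,e^{2t/d}\,w(z). \tag{4}$$

As $w$ decreases, $L$ is convex. Together with (4) this gives

$$L(z-t)\ge L(z)+t\,w(z)\quad(0\le t<z),\qquad L(z+1)\le L(z)-c\,w(z). \tag{5}$$

Finally let $z_\pm=z\pm\log q(z)$. Since $\log q\le\min(z-1,d)/2$, we have $z_-\ge (z+1)/2\ge 1$, and $\varepsilon$, $q$, $w$ change only by bounded factors on $[z_-,z_+]$. Moreover $L''=2w/(d\gamma^2)\asymp w/q^2$ and $\log q\le q$. So there is an absolute constant $C_0$ with

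$$2L(z)\le L(z_+)+L(z_-)\le 2L(z)+C_0\,w(z). \tag{6}$$

**Lemma 1:** Let $Y_m$, $m\ge1$, be the first coordinate of a uniform point on the unit sphere of $\mathbb R^{m+1}$. For $0\le k\le3$, $0<\gamma<1$ and $\varepsilon=1-\gamma^2$,

$$E\,(Y_m/\gamma-1)_+^k\le C\left(\frac{\varepsilon}{m\gamma^2}\right)^k\frac{\varepsilon^{m/2}}{\gamma\sqrt m},$$

where for $k=0$ the left side means $\Pr(Y_m>\gamma)$. If $m\gamma^2\ge1/2$, the reverse inequality holds with $c$ in place of $C$.

**Proof:** $Y_m$ has density $c_m(1-t^2)^{m/2-1}$ with $c_m\asymp\sqrt m$. The substitution $1-t^2=\varepsilon v$ turns the expectation into

$$\frac{c_m}{2}\,\varepsilon^{m/2+k}\int_0^1\frac{(1-v)^k\,v^{m/2-1}}{\gamma^k(t+\gamma)^k\,t}\,dv .$$

For the upper bound use $t\ge\gamma$ and $\int_0^1(1-v)^kv^{m/2-1}dv\le Cm^{-k-1}$. For the lower bound keep only the range $1-v\le1/(2m)$. There $v^{m/2-1}\ge c$ and $t^2=\gamma^2+\varepsilon(1-v)\le2\gamma^2$. □

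Let $\theta$ be uniform on the boundary of $B$ and $X$ uniform in $B$. Their first coordinates are distributed as $Y_d$ and $Y_{d+2}$. For $z\ge1$ we have $d\gamma(z)^2\ge1-e^{-2}$, so Lemma 1 and (3) give

$$E(\theta_1/\gamma-1)_+^k\asymp\Big(\frac wn\Big)^k\frac{e^{-z}}q,\qquad E(X_1/\gamma-1)_+^k\asymp\Big(\frac wn\Big)^k\frac{\varepsilon e^{-z}}q\asymp\Big(\frac wn\Big)^{k+1}q\,e^{-z}. \tag{7}$$

The next lemma says that $a_P$ is large on a large set, while $b_Q$ is small only on a small set. The level sets of these functions are the floating bodies and Werner's illumination bodies [24]; Schütt [21] related both to polytopal approximation. The set $M(P)$ in the proof is the Ulam floating body, and its comparison with the floating body is in [12]. The two symmetrization arguments are of the kind used for the Orlicz centroid and projection inequalities of [15] and [16].

**Lemma 2:** Let $P$ and $Q$ be convex bodies in $\mathbb R^n$ and $0<\gamma<1$.

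a) The set where $a_P\ge\Pr(X_1>\gamma)/e$ has volume at least $\gamma^n|P|$.

b) The set where $b_Q<\log(1+E(\theta_1/\gamma-1)_+)$ has volume at most $\gamma^{-n}|Q|$.

**Proof:** Write points as $(y,t)$, with $y$ in a hyperplane through $0$ and $t$ the orthogonal coordinate. Let $A^*$ be the Steiner symmetral of a convex body $A$, and $m(y)$ the midpoint of the chord of $A$ over $y$. The shear $(y,t)\mapsto(y,t+m(y))$ maps $A^*$ onto $A$ and preserves volume. A suitable sequence of successive symmetrals of $A$ converges to the centred ball $B'$ of the same volume [20]. For each $r<1$ its members eventually contain $rB'$.

a) Let $\beta=\Pr(X_1>\gamma)$ and $v=\beta|P|$. Let $M(A)$ be the set of centroids $v^{-1}\int x\,\psi(x)\,dx$ of all functions $\psi$ with $0\le\psi\le1_A$ and $\int\psi=v$. It is compact and convex, and it increases with $A$.

Let $\psi$ be such a function on $A^*$, with centroid $(y,t)$. Apply the shear to $\psi$ and to its mirror image. This gives two functions on $A$ with centroids $(y,\pm t+\bar m)$, where $\bar m=v^{-1}\int m\psi$. As $M(A^*)$ is symmetric in $t$, each chord of $M(A)$ is at least as long as the corresponding chord of $M(A^*)$. Thus $|M(A)|\ge|M(A^*)|$, and by iteration $|M(P)|\ge|M(rB')|$. The set $M(rB')$ is a centred ball containing the centroids of the caps of volume $v$ of $rB'$. For $r$ close to $1$ it therefore contains $\gamma B'$. Hence $|M(P)|\ge\gamma^n|P|$.

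It remains to show $a_P(p)\ge\beta/e$ for $p\in M(P)$. Fix a direction $\nu$ and let $Y$ be the inner product of $\nu$ with a uniform point of $P$. The function $S(t)=\Pr(Y\ge t)$ is continuous and log-concave. The event $F=\{S(Y)\le\beta\}$ corresponds to the top cap of volume $v$, so $\langle p,\nu\rangle\le E(Y\mid F)$. Given $F$, the variable $S(Y)$ is uniform on $(0,\beta)$. By Jensen's inequality,

$$\log S(\langle p,\nu\rangle)\ge E(\log S(Y)\mid F)=\log\beta-1 .$$

b) Fix $v<|Q|(1+E(\theta_1/\gamma-1)_+)$ and let $J(A)=\{p:|\operatorname{conv}(A\cup\{p\})|\le v\}$. This set shrinks when $A$ grows. It suffices to prove $|J(Q)|\le\gamma^{-n}|Q|$.

We use the theorem of Rogers and Shephard [18]: if the points of a bounded set move parallel to one line, each with its own constant speed and with the speeds bounded, then the volume of their convex hull is a convex function of time. In particular $J(A)$ is convex.

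Let $(y_0,t_1)$ and $(y_0,t_2)$ lie in $J(A)$. At time $\tau$ take the points $(y,t+\tau m(y))$ with $(y,t)\in A^*$, together with $(y_0,\frac{t_1-t_2}2+\tau\frac{t_1+t_2}2)$. At $\tau=1$ this set is $A\cup\{(y_0,t_1)\}$. At $\tau=-1$ it is the mirror image of $A\cup\{(y_0,t_2)\}$. Taking $\tau=0$ shows $(y_0,\frac{t_1-t_2}2)\in J(A^*)$. Comparing chords gives $|J(A)|\le|J(A^*)|$, and by iteration $|J(Q)|\le|J(rB')|$.

Adding up the cones from $p$ over the visible part of the sphere gives

$$|\operatorname{conv}(B\cup\{p\})|=|B|\,\big(1+E(\langle p,\theta\rangle-1)_+\big).$$

So $J(rB')\subset\gamma^{-1}B'$ for $r$ close to $1$. □

By (7) and Lemma 2a) there is an absolute constant $c_1\in(0,1]$ such that, for all $z\ge1$ and all $P$,

$$|\{a_P\ge\delta(z)\}|\ge e^{-L(z)}|P|,\qquad\text{where}\quad\delta(z)=\frac{c_1\,\varepsilon\,e^{-z}}q\asymp\frac{w\,q\,e^{-z}}n. \tag{8}$$

## 4. Two set-up algorithms

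The deterministic algorithm probes the point at which the less helpful of the two outcomes in (1) helps most.

**Algorithm DS:** (input $\rho>1$)

1: Set $P\leftarrow K_{h_0}$, $Q\leftarrow K_{s_0}$.

2: If $|P|\le\rho|Q|$ return the hat $h$ and the squeeze $s$ belonging to $P$ and $Q$.

3: Probe a point $p\in P$ that maximizes $\min(a_P(p),b_Q(p))$ and go to 2.

**Theorem 1:** For every $d\ge1$, every $\rho>1$ and every $T$-concave density $f$ with $s_0\le f\le h_0$, Algorithm DS returns $s\le f\le h$ with $\int h\le\rho\int s$ after at most

$$C\,\big(\Phi(\rho)+\log^+(\rho_0/n^n)\big)$$

evaluations. In particular the rejection constant is at most $\rho$.

**Proof:** Before a probe write $\log(|P|/|Q|)=2L(\zeta)$, and let $z=\zeta+C_0+1$. By (5) and (6) we have $L(z_+)+L(z_-)<2L(\zeta)$, that is,

$$e^{-L(z_+)}|P|>e^{L(z_-)}|Q| .$$

So the set in (8) for $z_+$ has larger volume than the set in Lemma 2b) for $\gamma(z_-)$. Some point $p$ lies in the first and not in the second. Since $e^{-z_\pm}=e^{-z}q^{\mp1}$, the estimates (7) and (8) show that both $a_P(p)$ and $b_Q(p)$ are at least $c\,w(z)e^{-z}/n$. By (1) the probe of step 3 lowers $\log(|P|/|Q|)$ by at least this amount.

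If $\zeta<1$, then $z$ is bounded, and by (3) the decrease is at least $c$. We have $2L(1)\ge n\log(d/2)\ge n\log(n/4)$. So there are at most $C(n+\log^+(\rho_0/n^n))$ probes with $\zeta<1$.

If $\zeta\ge1$, then $w(z)\ge c\,w(\zeta)$ by (4). Let $\zeta'$ be the value after the probe. Convexity of $L$ gives

$$2w(\zeta)(\zeta'-\zeta)\ge2L(\zeta)-2L(\zeta')\ge c\,w(\zeta)\,e^{-\zeta}/n .$$

Hence $ne^{\zeta'}\ge ne^\zeta+c$. By (2) the algorithm stops once $ne^\zeta\ge\Phi(\rho)$. So there are at most $C\,\Phi(\rho)$ probes with $\zeta\ge1$. As $\Phi(\rho)\ge n$, the theorem follows. □

If only the hat matters, a probe inside $K$ may be wasted, and a deterministic rule can always be led into such probes. A random rule can avoid this. It draws $p$ with density inversely proportional to the gain that $p$ would bring, so that its guaranteed gain depends on the volume of $K$ and not on its position.

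**Algorithm RS:** (input $\alpha>1$ and a number of probes)

1: Set $P\leftarrow K_{h_0}$. Let $k_*$ be the smallest positive integer with $L(k_*)\le\log\alpha$.

2: With probability $1/2$ set $k\leftarrow1$. Otherwise draw $k$ from $\{1,\dots,k_*\}$ with probabilities proportional to $e^{k/2}$.

2.1: Set $z\leftarrow k+3$, $A\leftarrow\{a_P\ge\delta(z)\}$ and $g\leftarrow\min(a_P,\ \delta(z)/\varepsilon(z))$.

2.2: Draw $p$ from $A$ with density proportional to $1/g$ and probe it, updating only $P$.

3: If probes remain go to 2, else return the hat $h$ belonging to $P$.

**Theorem 2:** Let $d\ge1$ and $\alpha>1$, and let $f\le h_0$ be a $T$-concave density. If Algorithm RS is run without a limit on the probes, its hat is valid at all times, and the expected number of evaluations until $\int h\le\alpha\int f$ is at most

$$C\,\big(\Psi(\alpha)+\log^+(\alpha_0/n^{n/2})\big).$$

**Proof:** Let $D=\log(|P|/|K|)$. We first show that if the value $k$ has been drawn and $D>L(k)$, then

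$$E\big(g(p)\,1_{\{p\notin K\}}\big)\ge\delta(k+3). \tag{9}$$

Scale volumes so that $|P|=1$. Write $\delta=\delta(z)$ with $z=k+3$, and let $V(r)=|\{a_P\ge r\}|$. On $A$ we have $1/g=1/\delta-\int_\delta^{\delta/\varepsilon}1_{\{a_P\ge r\}}\,r^{-2}dr$. Therefore

$$\int_A\frac1g=\frac{|A|-\bar V}{\delta},\qquad\text{where}\quad\bar V=\delta\int_\delta^{\delta/\varepsilon}V(r)\,r^{-2}dr .$$

The left side of (9) equals $\delta\,|A\setminus K|/(|A|-\bar V)$. So it is enough to prove $\bar V\ge|K|$.

Put $\kappa=1+2/d$ and substitute $r=\delta e^{\kappa t}$. Then $t$ runs from $0$ to $t_0=2z/(d+2)$, and $t_0\le z-1$ because $z\ge4$. We have $\delta(z-t)\ge\delta e^{\kappa t}$, so (8) gives

$$\bar V\ge\int_0^{t_0}e^{-L(z-t)}\,\kappa e^{-\kappa t}dt .$$

The measure $\kappa e^{-\kappa t}dt$ on $[0,t_0]$ has mass $1-\varepsilon\ge e^{-w}$. After normalization its tail beyond $t$ is at most $e^{-\kappa t}$. Jensen's inequality, (4) and (5) yield

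$$\log\bar V\ge-w-L(z)-\int_0^{t_0}w(z-t)\,e^{-\kappa t}dt\ge-L(z)-3w\ge-L(k).$$

Since $-L(k)>-D=\log|K|$, this proves (9).

Say that the algorithm is in stage 1 if $D>L(1)$, and in stage $k$ if $L(k)<D\le L(k-1)$, for $2\le k\le k_*$. As $D$ never increases, we have to bound the total time spent in these stages. The probability $\pi_k$ of drawing $k$ satisfies $\pi_1\ge1/2$ and $\pi_k\ge c\,e^{(k-k_*)/2}$.

For a probe made in stage $k$, let $\Gamma=g(p)$ if $k$ is drawn and $p\notin K$, and let $\Gamma=0$ otherwise. By (1), $D$ decreases by at least $\Gamma$. By (9), the expectation of $\Gamma$ given the past is at least $\pi_k\,\delta(k+3)$.

Let $k\ge2$. Then $\Gamma\le w(k-1)$. For $d\ge2$ this follows from $g\le e^{-z}\le\varepsilon(z)\le w(z)$, and for $d=1$ from $\Gamma\le D\le L(k-1)\le w(k-1)$. Every probe of the stage except the last leaves $D>L(k)$. So the sum of $\Gamma$ over the stage is at most $L(k-1)-L(k)+w(k-1)\le2w(k-1)$. Taking expectations and using (4) and (8), the expected length of the stage is at most

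$$\frac{2w(k-1)}{\pi_k\,\delta(k+3)}\le\frac{C\,ne^k}{\pi_k\,q(k)}\le\frac{C\,ne^{k_*}}{q(k_*)}\,(1+k_*-k)\,e^{-(k_*-k)/2}.$$

The sum over $k$ is at most $Cne^{k_*}/q(k_*)$, which is at most $C\,\Psi(\alpha)$ by (2) and (3).

In stage 1 we have $\Gamma\le1$ and $\pi_1\delta(4)\ge c$. Its expected length is thus at most $C(1+(\log\alpha_0-L(1))_+)\le C(n+\log^+(\alpha_0/n^{n/2}))$. Finally $n\le ne^{k_*}/q(k_*)\le C\,\Psi(\alpha)$. □

**Remark:** Algorithm RS does not know when it has succeeded. Let $N_0$ be the bound of Theorem 2, rounded up. The theorem applies again from every intermediate hat. By Markov's inequality, $2jN_0$ probes therefore give a rejection constant at most $\alpha$ with probability at least $1-2^{-j}$. A failure affects only the speed of the generator, not its exactness.

## 5. Lower bounds

The hard densities are the uniform density on a ball and the normal density. For the ball, classical estimates like those of [2] are not accurate enough, as we may lose only a constant factor in $N$. The next lemma has the required precision.

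**Lemma 3:** Let $n\ge2$, $z\ge1$, $N\ge1$ and $\eta=N/(ne^z)\le1$.

a) If $P\supset B$ is an intersection of $N$ half-spaces, then $\log(|P|/|B|)\ge L(z_+)-C\sqrt\eta\,w(z)$.

b) If $Q$ is the convex hull of $N$ points of $B$, then $\log(|B|/|Q|)\ge L(z_-)-C\sqrt\eta\,w(z)$.

**Proof:** Write $w=w(z)$.

a) We may assume that $P=\{x:\langle x,y_j\rangle\le1\text{ for all }j\}$ with distinct unit vectors $y_j$. We may also assume that $P$ is bounded, so that $N>n$. Let $\sigma_j$ be the share of the $j$th facet in the surface area of $P$. For $R_j\ge0$ let $P_R=\{x:\langle x,y_j\rangle\le1+R_j\text{ for all }j\}$.

Minkowski's first inequality [20] says that $|P|^{1-1/n}|P_R|^{1/n}$ is at most the mixed volume $V(P,\dots,P,P_R)$. This mixed volume is at most $|P|\sum\sigma_j(1+R_j)$. Hence

$$|P_R|\le|P|\exp\Big(n\sum\sigma_jR_j\Big).$$

Put $r=n/(w\sqrt\eta)\ge2$, and let the $R_j$ be independent exponential variables with rates $r_j=r+2n\sigma_j$. Then

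$$E|P_R|\le|P|\prod_j(1-n\sigma_j/r_j)^{-1}\le|P|\,e^{2n/r}.$$

Now let $\gamma=\gamma(z_+)$. Fubini's theorem and Jensen's inequality on the ball $\gamma^{-1}B$ give

$$E|P_R|=\int\exp\Big(-\sum r_j(\langle x,y_j\rangle-1)_+\Big)dx\ge\gamma^{-n}|B|\exp\Big(-\sum r_j\,E(X_1/\gamma-1)_+\Big).$$

Here $\sum r_j=rN+2n\le2rN$, and $E(X_1/\gamma-1)_+\le C(w/n)^2e^{-z}$ by (7). Therefore

$$\log(|P|/|B|)\ge L(z_+)-2n/r-CrN(w/n)^2e^{-z}.$$

Both subtracted terms are of order $\sqrt\eta\,w$.

b) Let $y_1,\dots,y_N$ be the points. We may assume $|Q|>0$. Put $\mu=w\sqrt\eta$ and define the compact convex set

$$Z=\Big\{\sum\lambda_jy_j:\ \lambda_j\ge0,\ \sum(\lambda_j+\mu\lambda_j^2)\le1\Big\}.$$

Divide $\operatorname{conv}(Q\cup\{0\})$ into simplices whose vertices are $0$ and $n$ of the $y_j$. If a point $x$ on the face opposite to $0$ has barycentric coordinates $\lambda$, then $x/(1+\mu|\lambda|^2)\in Z$. For uniform $x$ we have $E|\lambda|^2=2/(n+1)$. So $Z$ covers at least the fraction $E(1+\mu|\lambda|^2)^{-n}\ge e^{-2\mu}$ of each simplex, and $|Z|\ge e^{-2\mu}|Q|$.

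Let $\gamma=\gamma(z_-)$ and $t_j=\langle y_j,\theta\rangle$. For every $\lambda$ in the definition of $Z$,

$$\sum\lambda_jt_j\le\gamma+\sum\big(\lambda_j(t_j-\gamma)-\gamma\mu\lambda_j^2\big)\le\gamma\Big(1+\frac1{4\mu}\sum(t_j/\gamma-1)_+^2\Big).$$

This bounds the support function of $Z$ at $\theta$. Urysohn's inequality [20] says that $(|Z|/|B|)^{1/n}$ is at most the mean of the support function over the sphere. By (7), $E(t_j/\gamma-1)_+^2\le C(w/n)^2e^{-z}$. Therefore

$$\log(|B|/|Q|)\ge L(z_-)-2\mu-CnN(w/n)^2e^{-z}/\mu .$$

Again both subtracted terms are of order $\sqrt\eta\,w$. □

For the normal density let $\varphi(x)=e^{-|x|^2/2}$ on $\mathbb R^d$. Given points $y_1,\dots,y_N$, the hat and the squeeze of the logarithmic transformation are

$$f_+(x)=\varphi(x)\exp\big(\tfrac12\min_j|x-y_j|^2\big),\qquad f_-(x)=e^{-W(x)} . \tag{10}$$

Here $W(x)$ is the minimum of $\frac12\sum\lambda_j|y_j|^2$ over all representations of $x$ as a convex combination $\sum\lambda_jy_j$, and $W(x)=\infty$ if there is none. We reduce both integrals to a vector quantization problem, as in the converse of Shannon's rate-distortion theorem.

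**Lemma 4:** Let $z\ge d$ and $\eta=N/(ne^z)$.

a) $\log(\int f_+/\int\varphi)\ge\frac dnL(z_+)-C\sqrt\eta\,w(z)$.

b) If $\int f_-\ge e^{-d/60}\int\varphi$, then $\log(\int\varphi/\int f_-)\ge\frac dnL(z_-)-C\sqrt\eta\,w(z)$.

**Proof:** In this proof $\gamma$ and $\varepsilon$ are taken at $z_+$ for part a) and at $z_-$ for part b). As $z_-\ge d/2$, we have $\gamma^2\ge1/2$. Also $\varepsilon\asymp w(z)$ and $q(z)\asymp\sqrt d$.

Let $G$ be standard normal in $\mathbb R^d$, and let $\lambda$ be a random probability vector of length $N$ that may depend on $G$. We claim that

$$E\sum\lambda_j|G-\gamma y_j|^2\ge d\varepsilon-C\varepsilon\Big(N\,E|\lambda|^2\,\varepsilon^{d/2}/\sqrt d\Big)^{1/2}. \tag{11}$$

Put $\Delta_j=(\varepsilon|G|^2-|G-\gamma y_j|^2)_+$. The left side of (11) is at least $d\varepsilon-E\sum\lambda_j\Delta_j$. By the Cauchy-Schwarz inequality it suffices to show $E\Delta_j^2\le C\varepsilon^{2+d/2}/\sqrt d$.

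This is trivial if $y_j=0$. Otherwise let $R=|G|$ and let $t$ be the cosine of the angle between $G$ and $y_j$. These are independent, and

$$\Delta_j=R^2\big(t^2-\gamma^2-(\gamma|y_j|/R-t)^2\big)_+ .$$

So $\Delta_j>0$ requires $t>\gamma$. With $\beta=\sqrt{t^2-\gamma^2}$, it also requires that $\log R$ lie in an interval, determined by $t$, of length $\log\frac{t+\beta}{t-\beta}\le8\beta$. The $\chi_d$ distribution weighted by $R^4$ is $d(d+2)$ times the $\chi_{d+4}$ distribution. The logarithm of a $\chi_{d+4}$ variable has density at most $C\sqrt d$. Hence

$$E\Delta_j^2\le Cd^{5/2}\,E(\beta^5\,1_{\{t>\gamma\}}).$$

For $d=1$ this is at most $C\varepsilon^{5/2}$. For $d\ge2$ use $\beta^2\le2(t/\gamma-1)$ and Lemma 1 with $m=d-1$ and $k=5/2$. This proves (11).

a) We have $\int f_+/\int\varphi=\gamma^{-d}E\big(f_+(G/\gamma)/\varphi(G)\big)$. Jensen's inequality gives

$$\log\frac{\int f_+}{\int\varphi}\ge-d\log\gamma+\frac{E\min_j|G-\gamma y_j|^2-d\varepsilon}{2\gamma^2}.$$

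Apply (11) with $\lambda$ concentrated on a minimizing index. Since $N\varepsilon^{d/2}/\sqrt d=Ne^{-z_+}/\sqrt d\asymp\eta$, part a) follows.

b) Let $Y$ have density proportional to $f_-$. Divide the convex hull of the $y_j$ into simplices, with vertices among the $y_j$, on which $W$ is affine. Let $\lambda$ be the barycentric coordinates of $Y$ in its simplex. Then $Y=\sum\lambda_jy_j$ and $W(Y)=\sum\lambda_j\omega_j$, where $\omega_j=|y_j|^2/2$.

By Talagrand's inequality [22], $Y$ and $G$ can be coupled so that $\frac12E|Y/\gamma-G|^2$ is at most the relative entropy of $Y/\gamma$ with respect to $G$. This entropy equals

$$d\log\gamma-EW(Y)+\frac{E|Y|^2}{2\gamma^2}+\log\frac{\int\varphi}{\int f_-}.$$

Rearranging, we obtain

$$\log\frac{\int\varphi}{\int f_-}\ge-d\log\gamma+\frac{E\sum\lambda_j|G-\gamma y_j|^2-d\varepsilon}{2\gamma^2}.$$

Now $N\varepsilon^{d/2}/\sqrt d=Ne^{-z_-}/\sqrt d\asymp d\eta$. So part b) follows from (11) once we know that $E|\lambda|^2\le16/d$.

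To prove this, fix a simplex and one of its vertices $y_i$, and condition on the ratios of the other barycentric coordinates. Then $\lambda_i$ has density proportional to $(1-\lambda_i)^{d-1}e^{-W}$, and $(1-\lambda_i)\,dW/d\lambda_i=\omega_i-W$. The derivative of $\lambda_i^2(1-\lambda_i)^de^{-W}$ integrates to zero over $[0,1]$. This gives

$$E\big(\lambda_i^2(d+2-W+\omega_i)\big)=2E\lambda_i .$$

Sum over $i$, average over the simplices and use $\omega_i\ge0$. We get $E(|\lambda|^2(d+2-W))\le2$, where $W=W(Y)$. Since $|\lambda|\le1$, it follows that

$$\tfrac d4\,E|\lambda|^2\le2+E(W-3d/4)_+ .$$

Finally $W(x)\ge|x|^2/2$, so the assumption on $\int f_-$ gives $Ee^{W/3}\le(3/2)^{d/2}e^{d/60}\le e^{d/4}$. With $x_+\le2e^{x/3}$ we get $E(W-3d/4)_+\le2$. □

**Theorem 3:** There is an absolute constant $c_2>0$ with the following property. For every $d\ge1$ and $\rho>1$ there are log-concave densities $s_0\le f\le h_0$ with $\rho_0\le n^n$ and $\alpha_0\le n^{n/2}$, and a rule for answering evaluations of $f$, such that the following holds. The answers at any $N$ points are also correct for two log-concave densities $f_-$ and $f_+$ with $s_0\le f_-\le f\le f_+\le h_0$, and

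a) $\int f_+>\rho\int f_-$ if $N+2d<c_2\,\Phi(\rho)$;

b) $\int f_+>\alpha\int f$ if $\alpha=\sqrt\rho\le n^{n/2}$ and $N+2d<c_2\,\Psi(\alpha)$.

**Proof:** Let $N'=N+2d$, and let $e_i$ be the coordinate vectors of $\mathbb R^d$. Concavity of $1-e^{-x}$ gives $1-\rho^{-1/n}\ge\frac dn(1-\rho^{-1/d})$. Hence

$$\Phi(\rho)\le\sqrt e\,n\,(1-\rho^{-1/d})^{-d/2},\qquad\Psi(\alpha)\le\sqrt{en}\,\rho^{1/(2d)}\,(1-\rho^{-1/d})^{-d/2}. \tag{12}$$

*Case 1: $\log\rho\le d/60$.* Take $f=\varphi$. Let $h_0$ and $s_0$ be the functions (10) for the $2d$ points $\pm\sqrt d\,e_i$. Then

$$\int h_0=e^{d/2}\,d!\,2^d\,d^{-d/2},\qquad\int s_0=e^{-d/2}\,2^d\,d^{d/2}/d! .$$

The bounds on $\rho_0$ and $\alpha_0$ follow from $d!\le e\sqrt d\,(d/e)^d$ and $n^n\ge e\,d^{d+1}$.

Let $f_\pm$ be the functions (10) for all $N'$ points. They agree with $\varphi$ at each $y_j$. They are also bounded by $\exp(|y_j|^2/2-\langle x,y_j\rangle)$, a $T$-concave function with the same value and gradient as $\varphi$ at $y_j$. So the returned tangents are correct for both.

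Define $\zeta$ by $\log\rho=2\frac dnL(\zeta)$. Then $\varepsilon(\zeta)=1-\rho^{-1/d}\le1/60$, so $\zeta\ge2d$.

For a) take $z=\zeta-1\ge d$. By (12), $\eta=N'/(ne^z)\le Cc_2$. If $\int f_-<e^{-d/60}\int\varphi$, the claim is immediate. Otherwise Lemma 4, (6) and (5) give, for small $c_2$,

$$\log\frac{\int f_+}{\int f_-}\ge2\tfrac dnL(z)-C\sqrt\eta\,w(z)>2\tfrac dnL(z+1)=\log\rho .$$

For b) choose $z$ with $z_+=\zeta-1$. Then $z\ge d$, because $d+\frac12\log d\le2d-1$. By (12), $\Psi(\alpha)\le C\sqrt n\,e^\zeta\le Cne^z$, so again $\eta\le Cc_2$. Lemma 4a), (5) and $w(z_+)\asymp w(z)$ give

$$\log\frac{\int f_+}{\int f}>\tfrac dnL(z_++1)=\log\alpha .$$

*Case 2: $\log\rho>d/60$.* Let $f$ be the indicator of the unit ball of $\mathbb R^d$. Let $s_0$ and $h_0$ be the indicators of $\operatorname{conv}\{\pm e_i\}$ and $[-1,1]^d$. Then $\rho_0=d!$ and $\alpha_0\le d^{d/2}$.

At a point of the ball, answer with the constant tangent. At a point $x$ outside, answer with the half-space $\langle\cdot,x/|x|\rangle\le1$. Let $f_-$ be the indicator of the convex hull of the $\pm e_i$ and the evaluated points in the ball. Let $f_+$ be the indicator of the intersection of the cube with the returned half-spaces. All answers are correct for both.

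In b) we have $\Psi(\alpha)\le\Phi(\rho)$. So either hypothesis implies $\Phi(\rho)>n/c_2$. For $d=1$ this is impossible in Case 2 when $c_2$ is small, and there is nothing to prove.

Let $d\ge2$. For the rest of the proof, take the functions of Section 3 and Lemma 3 in $\mathbb R^d$, that is, with $(d,d-1)$ in place of $(n,d)$. Define $\zeta$ by $\log\rho=2L(\zeta)$. Then $\gamma(\zeta)^2=\rho^{-1/d}$ and $e^\zeta=(1-\rho^{-1/d})^{-(d-1)/2}$. Since $1-\rho^{-1/d}\ge c$, the estimates (12) give

$$\Phi(\rho)\le Cd\,e^\zeta,\qquad\Psi(\alpha)\le C\sqrt d\,e^\zeta/\gamma(\zeta).$$

In particular $\zeta\ge2$ for small $c_2$. Choose $z\ge1$ with $z=\zeta-1$ for a), and with $z_+=\zeta-1$ for b). In both cases $\eta=N'/(de^z)\le Cc_2$; for b) this uses (3). As in Case 1, Lemma 3, (6) and (5) give $\log(\int f_+/\int f_-)>2L(\zeta)=\log\rho$ in a), and $\log(\int f_+/\int f)>L(\zeta)=\log\alpha$ in b). □

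Theorem 3 completes Table 1. After seeing the answers for $f$, every set-up must return a hat $h\ge f_+$, whatever its shape. A deterministic set-up that receives the same answers for the input $f_-$ returns the same hat. By a), it cannot guarantee the rejection constant $\rho$ with fewer than $c_2\Phi(\rho)-2d$ evaluations. A valid squeeze must lie below $f_-$, so this bound also holds for randomized set-ups that have to deliver the hat-to-squeeze ratio $\rho$. Part b) holds for any choice of points, so it covers random points and points chosen with full knowledge of $f$.

**Remark:** Suppose $\rho_0\le n^n$ and we want to minimize the sum of the set-up evaluations and the rejection constant. Put $\alpha=A^n$. Then $\Phi=n(A/(A-1))^{d/2}$ and $\Psi=A\sqrt n\,(A^2/(A^2-1))^{d/2}$. Up to factors polynomial in $d$, the minimax value of the sum is therefore $((1+\sqrt5)/2)^d$ for deterministic set-ups and $2^{d/2}$ for randomized ones.

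**Remark:** The proof of Theorem 1 uses only (1). So it applies to any convex body $K$ with $B\subset K\subset nB$, $n\ge2$, that is given by an exact separation oracle. The argument of Case 2, applied to $\sqrt n\,B$, gives the converse. Let $N$ be the minimax number of calls with which a deterministic algorithm encloses $|K|$ between two numbers of ratio $(1+\xi)^n$. Then $N+n\asymp n(1+1/\xi)^{(n-1)/2}$ for all $\xi>0$. This sharpens the bounds of [2] and [4] on the number of calls. The algorithm of [4], however, needs only a membership oracle and also has bounded time and space.

## 6. Conclusions

Given a crude start, the worst-case number of evaluations for the set-up of transformed density rejection is $\Phi(\alpha)$ for deterministic and $\Psi(\alpha)$ for randomized rules, up to absolute constants and an additive term of order $d$. In this sense no other construction of a hat is better than tangents of $-f^{-1/(d+1)}$. Restricting the input to log-concave densities saves at most a constant factor. This extends to all dimensions Hörmann's observation that the wider class of $T$-concave densities costs little.

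Our bounds count evaluations only. We do not claim that $a_P$ and $b_Q$ can be computed quickly in high dimension, or that the resulting hats are cheap to sample from. The lower bounds concern generators that build a hat for an unnormalized density, and they say nothing about Markov chain methods. It remains open whether the same numbers of evaluations can be reached with arithmetic of comparable size, and what the cost is for the heavier tails allowed by $-y^{-r}$ with $1/n<r<1/d$.
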